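# The Approximation Threshold of Active Learning on the Non-progressive Diffusion Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Minimum Source Set, the problem to which Yang, Tang, Xu and Xing reduced active learning for networked data. Suppose that each threshold $t(v)$ is at most $\beta$ times the degree $d(v)$, that the maximum degree is $\Delta$, and that $\sigma=\mathrm{Avg}[2t(v)-d(v)]$ is positive. When the whole network must be activated, their algorithm MinSS has an approximation guarantee that approaches $\beta\Delta/\sigma$ for large $\Delta$.

We show that on networks of large degree the best possible ratio is $\beta^2\Delta/\sigma$. A deterministic algorithm attains this value up to a factor $1+o(1)$. Its guarantee is never worse than that of MinSS and extends to general target sets. Conversely, the ratio $(1-\varepsilon)\beta^2\Delta/\sigma$ is NP-hard to achieve for every $\Delta$ and $\sigma$, provided that $\sigma$ is at least a constant away from both ends of its feasible range.

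The same reduction shows that the best ratio under strict majority thresholds is $\Theta(\Delta)$, unless P = NP.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Active learning, Non-progressive model, Hardness of approximation

## 1. INTRODUCTION

When samples are linked, a label obtained for one of them also carries information about its neighbors. An active learner should therefore choose queries whose effect spreads widely. Yang et al. [14] modeled this spread as a non-progressive threshold process, in which a sample is active exactly when enough of its neighbors were active one step earlier. Query selection then leads to the Minimum Source Set problem: find the fewest initially active samples that eventually keep a given target set active.

Their main guarantee concerns the case where the target set is the whole network. If $t(v)\le\beta d(v)$ for all $v$ and $\sigma=\mathrm{Avg}[2t(v)-d(v)]>0$, the greedy algorithm MinSS has approximation ratio at most

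$$\frac{\beta\Delta}{1-\beta+\beta\Delta}\cdot\frac{\beta\Delta}{\sigma}.\tag{1}$$

The second factor is already achieved by querying every sample, and the first tends to 1 as $\Delta$ grows. The hardness result in [14] only excludes exact solutions. This leaves open whether (1) can be replaced by a logarithmic ratio, improved by a constant, or not improved at all.

In this paper we answer this question. Our contributions are as follows.

- **A better ratio.** We replace the first factor of (1) by
$$\theta=\min\Big\{\beta+\eta,\ \ 1-\tfrac38(1-\beta)^2,\ \ \frac{\beta\bar d}{1-\beta+\beta\bar d}\Big\}.\tag{2}$$
Here $\bar d$ is the average degree, and $\eta=O(\sqrt{\log\delta/\delta})$ when the minimum degree is $\delta$. The guarantee covers general target sets (Corollary 2).
- **Matching hardness.** We prove that the resulting ratio $\beta^2\Delta/\sigma$ is optimal, including its leading constant, unless P = NP (Theorem 1 and Corollary 3). This is the main technical result.
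- **Strict majority.** We prove that the $O(\Delta)$ ratio of Fazli et al. [6] is optimal up to a constant factor (Corollary 1).
- **Separation from MinSS.** We show that (1) is asymptotically attained by MinSS even at large minimum degree, so the optimal ratio requires a different algorithm (Theorem 4).

We determine the leading constant only when the degrees and $\sigma$ are large. With many nodes of small degree, or with $\sigma\ge1$ bounded, our bounds match up to a constant factor.

**Organization.** Section 2 defines the model; Section 3 gives the algorithm; Section 4 states the hardness and approximation results; Section 5 compares them with MinSS; Section 6 reviews earlier work, and Section 7 concludes. The longer proofs are in the appendix.

## 2. MODEL

### 2.1 Non-progressive Diffusion

Let $G=(V,E)$ be a simple undirected graph on the $n$ unlabeled samples. Write $NB(v)$ for the neighbor set of $v$, and put $d(v)=|NB(v)|$ and $d_A(v)=|NB(v)\cap A|$. Each node has an integer threshold $0\le t(v)\le d(v)$. Its *slack* is $s(v)=d(v)-t(v)$. The *strict majority* threshold is $\mathrm{maj}(v)=\lfloor d(v)/2\rfloor+1$.

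Starting from $S_0=S$, the active sets evolve by

$$S_{\tau+1}=\{v: d_{S_\tau}(v)\ge t(v)\}.$$

This rule is monotone: enlarging $S$ can only enlarge each $S_\tau$.

*Problem 1.* **Minimum Source Set [14].** Given $G$, $t$ and a target set $V_T\subseteq V$, call $S$ a *source set* if $V_T\subseteq S_\tau$ for all sufficiently large $\tau$. Find a source set of minimum size.

We denote the minimum size by $\mathrm{OPT}$. When no target set is specified, $V_T=V$.

### 2.2 Parameters

Throughout, $\beta\in[1/2,1]$ is rational, and $\mathrm{Avg}$ is the average over $V$.

*Definition 1.* **Margin.** The margin of an instance is

$$\sigma=\frac1n\ \min_{V_T\subseteq A\subseteq V}\ \sum_{v\in A}\big(2t(v)-d_A(v)\big).$$

For $V_T=V$ this is the quantity $\mathrm{Avg}[2t(v)-d(v)]$ in (1). If $2t(v)\ge d(v)$ everywhere, then $\sigma n\ge\sum_{v\in V_T}(2t(v)-d(v))$ for every target set. If $t(v)\le\beta d(v)$ everywhere, then $\sigma\le(2\beta-1)\Delta$, so a positive margin requires $\beta>1/2$.

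The error term in (2) is

$$\eta=\min_{k\in\{1,\dots,n\}}\Big\{\frac1k+\frac k4\,\mathrm{Avg}\big[e^{-2d(v)/k^2}\big]\Big\}.\tag{3}$$

If all degrees are at least $\delta\ge2$, the choice $k=\lfloor\sqrt{2\delta/\ln\delta}\rfloor$ gives $\eta\le 1/k+k/(4\delta)=O(\sqrt{\log\delta/\delta})$. More generally, $\eta\to0$ along any sequence of graphs in which each fixed degree occurs on a vanishing fraction of the nodes.

*Definition 2.* **Instance Class.** The class $\mathcal I(\beta,\delta,\Delta,\sigma_0)$ consists of the instances with all degrees in $[\delta,\Delta]$, with $t(v)\le\beta d(v)$ for all $v$, and with margin at least $\sigma_0$.

## 3. ALGORITHMS

We look for a large set $W$ of nodes to leave unqueried, subject to $d_W(u)\le s(u)$ for every $u$. Its complement then activates the whole network in one step.

### 3.1 Rounding and Repair

The first procedure is a derandomized form of the alteration method [2]. For $x\in[0,1]^V$, let $B_u$ be a sum of independent Bernoulli variables with means $x_v$, $v\in NB(u)$. Write $y^+=\max\{y,0\}$ and define

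$$\Psi(x)=\sum_{v}x_v-\sum_u\mathbb E\,(B_u-s(u))^+ .$$

**Algorithm 1: Round($q$)**

```
1  x_v ← q for every v ∈ V
2  foreach v ∈ V do
3      set x_v to the value in {0,1} that makes Ψ(x) larger
4  W ← {v : x_v = 1}
5  foreach u ∈ V do
6      while d_W(u) > s(u) do remove a neighbor of u from W
7  return V \ W
```

### 3.2 RoundSS

For the target set $V$, MinSS [14] is the following greedy pass, which also appears in [6]. Start with $W=\emptyset$ and examine the nodes in ascending order of degree. Add $v$ to $W$ unless some $u\in NB(v)$ already has $d_W(u)=s(u)$. Return $V\setminus W$.

**Algorithm 2: RoundSS**

```
1  run Round(max{0, 1 − β − 1/k}) for k = 1, ..., n
2  run Round((1 − β)² / 2)
3  run MinSS with target set V
4  return the smallest of the sets obtained
```

## 4. THEORETICAL ANALYSIS

We first prove the hardness results and then show that RoundSS meets them.

### 4.1 NP-hardness

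We use two published results. A *cover* of a hypergraph is a vertex set that meets every edge.

LEMMA 1 (Dinur, Guruswami, Khot and Regev [5]). *For every $k\ge3$ and $\xi>0$, it is NP-hard to distinguish, for a $k$-uniform hypergraph with vertex set $I$, between the following cases: some cover has size at most $(\frac1{k-1}+\xi)|I|$, or every cover has size at least $(1-\xi)|I|$.*

This is the gap form of their theorem, with vertex weights removed by the usual duplication of vertices. In particular, for every fixed $r\ge3$, covers of size at most $|I|/r$ are NP-hard to distinguish from the case where all covers have size at least $(1-1/r)|I|$.

LEMMA 2 (Alon [1]). *For every even $c\ge4$ there is $n_0(c)$ such that, for every $N\ge n_0(c)$, one can construct in time polynomial in $N$ a $c$-regular graph on $N$ nodes whose nontrivial eigenvalues have absolute value at most $3\sqrt c$.*

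Our reduction starts from copies of an arbitrary fixed instance $H$ and adds a small control structure. If the hypergraph has a small cover, the optimum per node stays close to that of $H$. Otherwise almost a $\beta$ fraction of all nodes must be queried.

LEMMA 3. ***Reduction.*** *Fix $\beta\in[1/2,1]$, $\varepsilon\in(0,1/20]$, an even integer $c\ge90/\varepsilon^2$, and an integer $\Delta$ with $r:=\lfloor\Delta/(4c)\rfloor\ge3/\varepsilon$. Fix an instance $H$ with degrees $d_H\le\Delta-2c-1$ and thresholds $t_H$, and put $\omega=\mathrm{OPT}(H)/|H|$. From a hypergraph with vertex set $I$ and nonempty edges, one can construct in polynomial time an instance $G$ with $V_T=V$ and a set $X$ of $M$ nodes such that:*

*(a) all degrees lie in $[c,\Delta]$, and $|V\setminus X|\le14M/r$;*

*(b) $G[X]$ is a disjoint union of copies of $H$, and each $v\in X$ has $d(v)=d_H(v)+2c+1$ and $t(v)=t_H(v)+c+1$;*

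*(c) each $v\notin X$ has $\mathrm{maj}(v)\le t(v)\le\max\{\mathrm{maj}(v),\beta d(v)\}$;*

*(d) if some cover has size at most $|I|/r$, then $\mathrm{OPT}(G)\le(\omega+15/r)M$;*

*(e) if every cover has size at least $(1-1/r)|I|$, then $\mathrm{OPT}(G)\ge(\beta-3\varepsilon)M$.*

The proof is in the appendix. The degrees of $G$ do not depend on the edge sizes or degrees of the hypergraph, which may be far larger than $\Delta$. This is what allows a gap linear in $\Delta$. Note that $r\ge\Delta/(8c)$.

COROLLARY 1. ***Strict Majority.*** *There is an absolute constant $c_0>0$ such that, for every sufficiently large $\Delta$, Minimum Source Set with strict majority thresholds, $V_T=V$ and maximum degree at most $\Delta$ is NP-hard to approximate within $c_0\Delta$.*

PROOF. Apply Lemmas 1 and 3 with $\beta=1/2$, $\varepsilon=1/20$ and $c=36000$. Let $H$ be a single node of threshold 0, so that $\omega=0$. By (b) and (c), all thresholds in $G$ are strict majorities. The bounds in (e) and (d) have ratio $0.35r/15=\Omega(\Delta)$. □

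In this setting $\mathrm{OPT}\ge2n/(\Delta+1)$ by [6], so the ratio $(\Delta+1)/2$ is achievable and Corollary 1 has the right order.

To obtain the exact constant for general $\beta$, we need a base instance whose optimum is as small as its margin permits. For strict majority, a tight regular example was given in [6].

LEMMA 4. *For integers $t>s\ge0$ and any $\varepsilon>0$, there is a $(t+s)$-regular graph $F$ such that, with all thresholds equal to $t$,*
$$\mathrm{OPT}(F)\le(1+\varepsilon)\frac{t-s}{t}\,|F|.$$

PROOF. For $s=0$ take $K_{t+1}$. Otherwise take layers $L_0,\dots,L_m$ with $|L_i|=(t+1)(s+1)s^it^{m-i}$. Partition $L_0$ into cliques of size $t+1$ and $L_m$ into cliques of size $s+1$. Join $L_{i-1}$ to $L_i$ by disjoint copies of $K_{t,s}$ that cover both layers, with the side of size $t$ in $L_{i-1}$. The graph is $(t+s)$-regular.

Started from $L_0$, the process keeps $L_0$ active and permanently activates the other layers in order. Finally,
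$$\frac{|L_0|}{|F|}=\frac{1-s/t}{1-(s/t)^{m+1}},$$
which is at most $(1+\varepsilon)(t-s)/t$ for large $m$. □

*Theorem 1.* **Hardness.** For every $\beta\in(1/2,1]$, $\varepsilon>0$ and $\delta$, there is a constant $C$ with the following property. For every fixed $\Delta$ and $\sigma_0$ with
$$C\le\sigma_0\le(2\beta-1)\Delta-C,$$
it is NP-hard to approximate Minimum Source Set on $\mathcal I(\beta,\delta,\Delta,\sigma_0)$ within
$$(1-\varepsilon)\,\frac{\beta^2\Delta}{\sigma_0}.$$
This holds even if $V_T=V$ and $t(v)>d(v)/2$ for all $v$.

PROOF. It suffices to treat $\varepsilon\le1/20$ and obtain a gap greater than $(1-8\varepsilon)\beta^2\Delta/\sigma_0$. Fix an even $c\ge\max\{90/\varepsilon^2,\ \delta,\ 1/(\beta-\frac12)\}$. We take $C$ large in terms of $c$ and $\varepsilon$. Since $\Delta\ge C$, we have $r\ge3/\varepsilon$. Put

$$\Delta'=\Delta-2c-1,\qquad t_0=\lfloor\beta\Delta'\rfloor,\qquad g=2t_0-\Delta',\qquad a=\lceil\sigma_0\rceil+112c.$$

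Then $g\ge(2\beta-1)\Delta-2c-3\ge a$ once $C\ge115c+3$.

Let $F$ be the graph of Lemma 4 with degree $\Delta'$ and threshold $t_0$. Let $H$ consist of $a$ copies of $F$ and $(g-a)|F|$ isolated nodes of threshold 0. The average of $2t_H-d_H$ over $H$ is $a$, and $\omega\le(1+\varepsilon)a/t_0$. Apply Lemma 3 to $H$.

We first check that $G$ lies in the class. Its degrees are in $[\delta,\Delta]$. By the choice of $c$, we have $\mathrm{maj}(v)\le\beta d(v)$ for all $v$ and $c+1\le\beta(2c+1)$. Hence (b) and (c) give $d(v)/2<t(v)\le\beta d(v)$ everywhere. The margin is therefore at least
$$\frac{aM}{n}\ge\frac{a}{1+14/r}\ge\sigma_0,$$
where the last step uses $14\sigma_0/r\le14\Delta/r\le112c$.

In case (d), since $\sigma_0$ and $\Delta$ are both at least $C$,

$$\frac{\mathrm{OPT}(G)}M\le(1+\varepsilon)\frac{\sigma_0+113c}{\beta\Delta-2c-2}+\frac{120c}{\Delta}\le(1+2\varepsilon)\frac{\sigma_0}{\beta\Delta}.$$

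In case (e), $\mathrm{OPT}(G)/M\ge\beta-3\varepsilon\ge(1-6\varepsilon)\beta$. By Lemma 1 the two cases are NP-hard to distinguish, and $(1-6\varepsilon)/(1+2\varepsilon)>1-8\varepsilon$. □

### 4.2 Correctness

LEMMA 5. ***Correctness.*** *RoundSS runs in polynomial time, and its output is a source set for every $V_T$. The output of Round($q$) has size at most*
$$(1-q)n+\sum_u\mathbb E\big(\mathrm{Bin}(d(u),q)-s(u)\big)^+.\tag{4}$$

PROOF. The distribution of each $B_u$ can be computed exactly by adding one neighbor at a time, so $\Psi$ is computable in polynomial time. Every candidate $S=V\setminus W$ satisfies $d_W(u)\le s(u)$ for all $u$. Thus $S_1=V$, and $S_\tau=V$ thereafter.

The function $\Psi$ is affine in each coordinate, so line 3 never decreases it. After line 4, it equals $|W|-\sum_u(d_W(u)-s(u))^+$. Lines 5 and 6 remove at most $\sum_u(d_W(u)-s(u))^+$ nodes. The final set $W$ therefore has size at least $\Psi(q,\dots,q)$, which gives (4). □

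### 4.3 Approximation Ratio

We begin by extending the lower bound of [14] from $V_T=V$ to every target set.

*Theorem 2.* **Lower Bound.** Every source set $S$ satisfies $\sum_{v\in S}t(v)\ge\sigma n$. In particular, if $t(v)\le\beta d(v)$ for all $v$ and $\sigma>0$, then
$$\mathrm{OPT}\ge\frac{\sigma n}{\beta\Delta}.$$

Next we bound the output of RoundSS. The maximum degree does not appear in this bound.

*Theorem 3.* **Upper Bound.** If $t(v)\le\beta d(v)$ for all $v$, then RoundSS returns at most $\theta n$ nodes, with $\theta$ given by (2) and (3).

Both theorems are proved in the appendix.

COROLLARY 2. ***Approximation Ratio.*** *Let $V_T$ be any target set. If $t(v)\le\beta d(v)$ for all $v$ and $\sigma>0$, the output $S$ of RoundSS satisfies*

$$\frac{|S|}{\mathrm{OPT}}\le\min\Big\{\beta+\eta,\ \ 1-\tfrac38(1-\beta)^2,\ \ \frac{\beta\bar d}{1-\beta+\beta\bar d}\Big\}\cdot\frac{\beta\Delta}{\sigma}.\tag{5}$$

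PROOF. Combine Theorems 2 and 3. □

COROLLARY 3. ***Approximation Threshold.*** *Let $\beta\in(1/2,1]$ and $\varepsilon>0$. For every sufficiently large $\delta$ there is $C$ such that, whenever $C\le\sigma_0\le(2\beta-1)\Delta-C$, Minimum Source Set on $\mathcal I(\beta,\delta,\Delta,\sigma_0)$*

- *can be approximated in polynomial time within $(1+\varepsilon)\beta^2\Delta/\sigma_0$, and*
- *is NP-hard to approximate within $(1-\varepsilon)\beta^2\Delta/\sigma_0$.*

PROOF. For large $\delta$ we have $\eta\le\varepsilon\beta$. Apply Corollary 2 and Theorem 1. □

## 5. COMPARISON WITH MINSS

### 5.1 Guarantees

Since $\bar d\le\Delta$, the bound (5) never exceeds (1). For $\beta<1$ it is strictly smaller on every irregular graph, and on every graph whose maximum degree is large enough in terms of $\beta$. For $\beta=1$ the bounds coincide, and Theorem 1 shows that (1) was already asymptotically optimal.

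As an example, take $d$-regular graphs with thresholds $\lfloor\beta d\rfloor$ and let $d\to\infty$. Then (1) tends to $1+\frac{1-\beta}{2\beta-1}$, while (5) tends to $1+\frac{(1-\beta)^2}{2\beta-1}$.

**Table 1: Limiting Guarantees on Regular Graphs**

| $\beta$ | MinSS, Eq. (1) | RoundSS, Eq. (5) |
|---|---|---|
| 3/5 | 3 | 9/5 |
| 2/3 | 2 | 4/3 |
| 3/4 | 3/2 | 9/8 |
| 9/10 | 9/8 | 81/80 |

### 5.2 Worst-case Instances

**Large Degrees.** The gain of a factor $\beta$ cannot come from a sharper analysis of MinSS.

*Theorem 4.* **Separation.** For every $\beta\in(1/2,1)$, $\varepsilon>0$ and $\delta$, there is an instance with minimum degree at least $\delta$, $t(v)\le\beta d(v)$ and $\sigma>0$ on which MinSS has ratio at least $(1-\varepsilon)\beta\Delta/\sigma$.

PROOF. Take $c\ge\max\{\delta,1/(\beta-\frac12)\}$, take $\Delta$ much larger than $c$, and put $t_0=\lfloor\beta(\Delta-1)\rfloor$. Let $X$ consist of $c(c+1)$ copies of the graph of Lemma 4 with degree $\Delta-1$, threshold $t_0$ and error $1/c$.

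Split $X$ into groups of $c+1$ nodes and give each group a new common neighbor. Call the set of new nodes $Y$. Split $Y$ into groups of $c$ and join each group completely to $c$ further new nodes, which together form $Z$. Nodes of $X$ keep threshold $t_0$, and the other nodes use strict majority.

Each node of $Y$ has degree $2c+1$ and slack $c$. The nodes of $Z$ have the smallest degree, so MinSS examines them first and puts all of them in $W$. This exhausts the slack of every node of $Y$. Hence MinSS returns all of $X$.

On the other hand, a source set for $G[X]$ activates $X$, then $Y$, then $Z$. The ratio of MinSS is thus at least
$$\frac{t_0}{(1+1/c)(2t_0-\Delta+1)}.$$
Also $(2t_0-\Delta)/(1+2/c)\le\sigma\le(2\beta-1)\Delta$. As $c$ and $\Delta$ grow, both the displayed quantity and $\beta\Delta/\sigma$ tend to $\beta/(2\beta-1)$. □

**Small Degrees.** The size bound $(\beta+o(1))n$ needs a condition on the degrees, and the saving $(1-\beta)^2$ in (2) has the right order. For $m\ge4$, take an $m\times m$ array and join two cells when they share a row or a column. The degree is $d=2(m-1)$. Give every node threshold $d-1$, so that $\beta=1-1/d$.

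Any two nodes have at least two common neighbors. Two inactive nodes therefore produce two inactive nodes at the next step, and so at every later step. It follows that $\mathrm{OPT}\ge n-1\ge(1-4(1-\beta)^2)n$.

## 6. RELATED WORK

The closest work is that of Yang et al. [14], who proved (1), and of Fazli et al. [6], on which they build. For strict majority thresholds, Fazli et al. proved NP-hardness and the bound $\mathrm{OPT}\ge2n/(\Delta+1)$, and analyzed the greedy pass. Baste et al. [3] studied the exact problem for thresholds in $\{0,1,d(v)\}$. Mishra et al. [11] proved logarithmic inapproximability for minimum monopoly problems.

For progressive diffusion, Chen [4] proved hardness within $2^{\log^{1-\varepsilon}n}$, and Soltani et al. [13] transferred this to a non-progressive variant in which nodes may be targeted at several times. Feige and Kogan [7] studied progressive diffusion under the same condition $\sum_v(2t(v)-d(v))>0$. These results do not determine the dependence on $\beta$, $\Delta$ and $\sigma$ for Minimum Source Set, and we know of no earlier hardness bound linear in $\Delta$ for its strict majority case.

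Several of our tools are standard. Random selection followed by repair is a familiar way to build dominating sets and packings. Füredi and Mubayi [8] and Gagarin and Zverovich [9] used it to obtain size bounds of the same kind as the first two terms of (2). What is new here is that this one-round method is optimal for the problem with unboundedly many rounds. The third term of (2) uses a Caro–Wei type weighting. Theorem 2 uses the energy function of Goles et al. [10]. In Lemma 3, representing a bit by a bundle of nodes and restoring it with an expander follows von Neumann's multiplexing, as developed by Pippenger [12]. Adjacent nodes that keep each other inactive forever also appear in [3, 13].

## 7. CONCLUSION

We have improved the approximation guarantee for Minimum Source Set, extended it to general target sets, and shown that $\beta^2\Delta/\sigma$ is the approximation threshold when the degrees and the margin are large. Under strict majority the threshold is $\Theta(\Delta)$.

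Three cases remain open. Without a lower bound on the degrees, we only know that the optimal coefficient of $\beta\Delta/\sigma$ lies between $\beta$ and $1-\frac38(1-\beta)^2$. For bounded margins, including strict majority, we have not determined the leading constant. For $\sigma\to0$ with $\Delta$ fixed, our hardness bound does not grow with $1/\sigma$.

## APPENDIX

### Proof of Lemma 3.

PROOF. Each vertex of the hypergraph becomes a large block of nodes. A block in which noticeably less than a $\beta$ fraction is queried sends out a wave of inactivity. If all blocks of some hyperedge do so, their waves meet and leave a few nodes inactive infinitely often. Querying the control structure cannot prevent this, because the waves overwrite its initial state. Note that $r\ge60$.

**Links.** Let $P$ and $Q$ be disjoint sets with $|P|=r|Q|$ and $|Q|\ge n_0(c)$. Take the graph of Lemma 2 on $Q$ and identify $P$ with $Q\times\{1,\dots,r\}$. A *link* from $P$ to $Q$ joins $(x,i)\in P$ to $y\in Q$ whenever $x$ and $y$ are adjacent in that graph. Each node of $P$ gains $c$ neighbors, and each node of $Q$ gains $rc$. Links have the following property.

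> (∗) If $A\subseteq P$ and $|A|\le a|P|$, then all but at most $|Q|/40$ nodes of $Q$ have fewer than $(a+\varepsilon)rc$ neighbors in $A$.

To see this, let $f(x)$ be the fraction of indices $i$ with $(x,i)\in A$. Its mean $\bar f$ is at most $a$ and its variance is at most $1/4$. The ratio $d_A(y)/(rc)$ is the average of $f$ over the neighbors of $y$ in the graph of Lemma 2. By the eigenvalue bound, its mean squared deviation from $\bar f$ is at most $9/(4c)$. Chebyshev's inequality bounds the exceptional fraction by $9/(4c\varepsilon^2)\le1/40$.

**The wiring diagram.** Let $\mathcal E$ be the edge set of the hypergraph, which we may assume is nonempty. We build a directed graph with levels $0,\dots,h$, in which every arc goes up one level.

- Levels 0 and 1 each contain one vertex for each $i\in I$, and the two are joined by an arc.
- The level-1 vertex of $i$ is the root of a binary out-tree with one leaf $(i,e)$ for each edge $e\ni i$. All leaves have depth $\lceil\log_2|\mathcal E|\rceil$.
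- For each $e$, a binary in-tree of depth $\lceil\log_2|I|\rceil$ merges the leaves $(i,e)$, $i\in e$, into an *output* $e$ on level $h$.

Tree vertices with one child are allowed. All in-degrees and out-degrees are at most 2, and $h=O(\log(|I||\mathcal E|))$. Output $e$ is reachable from the level-0 vertex $i$ exactly when $i\in e$. Level $j\ge1$ has at most $2^{j-1}|I|$ vertices.

**The instance.** Fix a multiple $N$ of $2c|H|$ with $N\ge\max\{n_0(c),r^2c\}$. Replace each level-$j$ vertex by a set of $Nr^{h-j}$ nodes, and each arc by a link. The sets on level 0 are *blocks*, and the others are *gates*. The *inputs* of a gate are the sets that are linked to it from the level below.

Let $X$ be the union of the blocks, so $M=|I|Nr^h$. Since $r$ and $N$ are constants, $M$ is polynomial in the size of the hypergraph. Partition each block into copies of $H$ and add their edges. We then add two more kinds of nodes.

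*Traps.* Split each output gate into groups of $2c$ nodes. For each group add sets $Z_0,Z_1,Z_2$ of $c$ nodes each. Join the group completely to $Z_0$, join $Z_0$ completely to $Z_1$, and join $Z_1$ completely to $Z_2$.

*Anchors.* Every block node requests $c+1$ anchor neighbors, and every node in a gate with two inputs requests $rc$. Let $R$ be the total number of requests. Add $\lceil R/(rc(rc-2))\rceil$ disjoint cliques of $rc$ anchors each. Serve the requests node by node, running through the anchors cyclically. Each node receives distinct anchors, and each anchor has at most $rc-2$ neighbors outside its clique.

Block nodes have threshold $t_H(v)+c+1$. Level-1 nodes have threshold $\max\{\mathrm{maj}(v),\lfloor\beta rc\rfloor\}$. All other nodes use strict majority. This gives (b) and (c).

**Proof of (a).** A node in a gate with $p\in\{1,2\}$ inputs has $prc$ neighbors in its inputs, $(p-1)rc$ anchor neighbors, and at most $2c$ others. Thus

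$$(2p-1)rc\le d(v)\le(2p-1)rc+2c\le\Delta.\tag{6}$$

Trap degrees are $c$, $2c$ or $3c$. Anchor degrees lie between $rc-1$ and $2rc-3$, and block degrees lie between $2c+1$ and $\Delta$.

The gates contain at most $M\sum_{j\ge1}2^{j-1}r^{-j}\le2M/r$ nodes, so the traps contain at most $3M/r$. Next, $R\le(c+1)M+2cM\le4cM$. The number of anchors is therefore at most $R/(rc-2)+rc\le9M/r$, where we used $M\ge r^2c$. The total is at most $14M/r$.

**Proof of (d).** By (6), a node in a gate with $p$ inputs has threshold at most $prc$. This includes level 1, where $p=1$. One fully active input, together with active anchors, therefore activates the whole gate.

Let $J$ be a cover with $|J|\le|I|/r$. Let $S$ consist of all nodes outside $X$, all blocks indexed by $J$, and a minimum source set of $H$ in every remaining copy of $H$. Then $|S|\le(\omega+15/r)M$.

Let $K\subseteq S$ consist of the anchors, the traps, the blocks indexed by $J$, and the gates reachable from those blocks. Every $v\in K$ has at least $t(v)$ neighbors in $K$:

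- An anchor has $rc-1$ neighbors in its clique and degree at most $2rc-3$.
- A block node has $d_H(v)+c+1$ neighbors in $K$.
- A gate in $K$ has an input in $K$, and its anchors are in $K$.
- All neighbors of a trap node lie in $K$, because every output is reachable from the cover $J$.

So $K$ stays active forever. In each remaining copy of $H$, the anchors supply the extra $c+1$ active neighbors at every step. By induction on time, the active set in that copy contains the active set of the process on $H$ alone. Thus all blocks eventually stay active, and the gates follow level by level. Hence $S$ is a source set.

**Proof of (e).** Let $S$ be any source set. Let $J$ be the set of $i\in I$ such that $S$ contains more than a $\beta-2\varepsilon$ fraction of block $i$. We show that $J$ is a cover.

Suppose that an edge $e$ misses $J$. Call a gate *off* at a given time if at most $1/20$ of its nodes are active. We claim that every level-$j$ gate from which output $e$ is reachable is off at time $j$.

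For $j=1$, the input of such a gate is a block $i\in e$. By (∗), at time 0 all but at most $1/40$ of the gate's nodes have fewer than
$$(\beta-\varepsilon)rc+2c\le\beta rc-1<\lfloor\beta rc\rfloor$$
active neighbors. Here we used $\varepsilon r\ge3$. These nodes are inactive at time 1.

For $j\ge2$, all $p$ inputs of the gate are off at time $j-1$ by induction. Apply (∗) to each input with $a=1/20$. All but at most $p/40\le1/20$ of the gate's nodes have fewer than $rc/10$ active neighbors in each input. Even if all its other neighbors are active, such a node $v$ has at most
$$\frac{prc}{10}+(p-1)rc+2c\le\Big(p-\frac12\Big)rc\le\frac{d(v)}2$$
active neighbors. It is therefore inactive at time $j$, which proves the claim.

Thus output $e$ is off at time $h$, and one of its groups has at most $c/10$ active nodes. Consider the trap of that group. Each node of $Z_0$ has degree $3c$ and at most $11c/10$ active neighbors, so all of $Z_0$ is inactive at time $h+1$. The nodes of $Z_1$ have degree $2c$ and threshold $c+1$, so they are inactive at time $h+2$.

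Whenever all of $Z_1$ is inactive, all of $Z_2$ is inactive one step later, and all of $Z_1$ is inactive again one step after that. So $Z_1$ is inactive infinitely often, contradicting the choice of $S$.

Hence $J$ is a cover. Under the hypothesis of (e),
$$|S|\ge(1-1/r)(\beta-2\varepsilon)M\ge(\beta-3\varepsilon)M.\qquad\square$$

### Proof of Theorem 2.

PROOF. Write $t(A)=\sum_{v\in A}t(v)$, and let $e(A,B)$ count the ordered pairs of adjacent nodes in $A\times B$. Define

$$\Phi(A,B)=t(A)+t(B)-e(A,B)=t(A)+\sum_{v\in B}\big(t(v)-d_A(v)\big).$$

The function $\Phi$ is symmetric, and $B=S_{\tau+1}$ minimizes $\Phi(S_\tau,B)$. Therefore $\Phi(S_\tau,S_{\tau+1})\le\Phi(S_{\tau-1},S_\tau)$ for $\tau\ge1$, and $\Phi(S_0,S_1)\le\Phi(S_0,\emptyset)=t(S)$. Taking $\tau$ large gives sets $A,B\supseteq V_T$ with $\Phi(A,B)\le t(S)$.

For any nodes $u$ and $v$, the rearrangement inequality gives
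$$1_A(u)1_B(v)+1_B(u)1_A(v)\le1_{A\cap B}(u)1_{A\cap B}(v)+1_{A\cup B}(u)1_{A\cup B}(v).$$
Sum this over ordered adjacent pairs and use $t(A)+t(B)=t(A\cap B)+t(A\cup B)$. We obtain
$$2\Phi(A,B)\ge\Phi(A\cap B,A\cap B)+\Phi(A\cup B,A\cup B).$$
Both $A\cap B$ and $A\cup B$ contain $V_T$, so each term on the right is at least $\sigma n$ by Definition 1. Thus $t(S)\ge\sigma n$. The second claim follows from $t(S)\le\beta\Delta|S|$. □

### Proof of Theorem 3.

PROOF. Put $b=1-\beta\le1/2$. We may assume $b>0$, since for $\beta=1$ the claim is only $|S|\le n$. Every node has $s(u)\ge b\,d(u)$. Isolated nodes contribute nothing to the sum in (4). We treat the three terms of (2) in order.

**First term.** Fix $k$. If $1/k>b$, then $\beta+1/k>1$ and there is nothing to prove. Otherwise take $q=b-1/k$. A node $u$ of degree $d\ge1$ has $s(u)\ge qd+d/k$. By Hoeffding's inequality,

$$\mathbb E\big(\mathrm{Bin}(d,q)-s(u)\big)^+\le\int_0^\infty e^{-2(d/k+y)^2/d}\,dy\le\frac k4\,e^{-2d/k^2}.$$

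Substituting in (4) and minimizing over $k$ gives $(\beta+\eta)n$.

**Second term.** Take $q=b^2/2$. For a node $u$ of degree $d\ge1$, put $j=\lceil bd\rceil$. Then $1\le j\le s(u)$ and $d\le j/b$. Since $(y-j)^+\le\binom y{j+1}$ for all integers $y\ge0$,

$$\mathbb E\big(\mathrm{Bin}(d,q)-s(u)\big)^+\le\binom d{j+1}q^{j+1}\le a_j:=\frac{(jb/2)^{j+1}}{(j+1)!}.$$

Moreover,
$$\frac{a_{j+1}}{a_j}=\frac b2\Big(1+\frac1j\Big)^{j+1}\frac{j+1}{j+2}\le2b\le1.$$
Hence $a_j\le a_1=b^2/8$, and (4) is at most $(1-3b^2/8)n$.

**Third term.** Let $W$ be the final set in the greedy pass. Give each node the weight $\varphi(v)=b/(b+\beta d(v))$, which decreases with the degree.

For each $v\notin W$, choose a neighbor $u$ whose slack was already exhausted when $v$ was examined. At the end, $u$ has exactly $s(u)\ge1$ neighbors in $W$ and exactly $t(u)$ outside $W$. Its neighbors in $W$ were all examined before $v$, so each has weight at least $\varphi(v)$. Let $v$ send $\varphi(v)/s(u)$ to each of them.

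Through any one neighbor $u$, a node $w\in W$ receives at most $t(u)\varphi(w)/s(u)\le\beta\varphi(w)/b$. Therefore

$$\sum_{v\in V}\varphi(v)\le\sum_{w\in W}\varphi(w)\Big(1+\frac{\beta d(w)}b\Big)=|W|.$$

By convexity, the left side is at least $nb/(b+\beta\bar d)$. Thus $|V\setminus W|\le n\beta\bar d/(1-\beta+\beta\bar d)$. □
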